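\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\I}{\mathcal{I}^{(0)}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\hor}{\widetilde{\tau}}

\title{Consistency of Synthetic Survival Control:\\ A Short Proof Without Weight Recovery}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Synthetic Survival Control (SSC), due to Han and Shah, estimates a counterfactual survival curve by applying principal component regression to Kaplan--Meier curves. Their main theorem bounds its error uniformly over a time grid. We give a short proof of that theorem from two elementary lemmas. One bounds the Kaplan--Meier error by a convex-combination argument and a second moment. The other bounds the prediction error by the pre-period residual, without showing that the weights are recovered. The proof needs no singular-subspace or pseudoinverse perturbation theorem, no exponential tail bound and no union bound. Under the same assumptions it gives the stronger rate $O_p(K^{-1/2})$, where $K$ is the minimum sample size per unit and period, whatever the numbers of donors and grid points.
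\end{abstract}

\section{Introduction}

Many causal questions concern the time to an event, such as how long patients would have gone without relapse had their country kept an older therapy. Han and Shah \cite{HS} study such questions in a panel of units, each supplying censored observations before and after an intervention. Their estimator, Synthetic Survival Control (SSC), computes a Kaplan--Meier curve for each unit and period. It regresses the treated unit's pre-period curve on those of the untreated \emph{donors} by principal component regression (PCR), and applies the fitted weights to the donors' post-period curves.

Their main result \cite[Theorem~2]{HS} is a uniform rate of consistency. Its proof goes through nine lemmas. An exponential inequality for the Kaplan--Meier estimator is quoted and combined with a union bound. The singular subspaces of the donor matrix, and the columns of its truncation, are then shown to be stable. This yields two bounds on the error of the weights, which are finally converted into a bound on the predicted curve. The theorem itself, however, says nothing about subspaces or weights. We therefore ask: \emph{can the predicted curve be controlled directly, without recovering either?}

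\subsection{Contributions}

We show that it can, and prove the theorem of Han and Shah in full with a better rate (Theorem~\ref{thm:main}). The argument rests on two observations.

First, the prediction error is the weighted post-period noise plus a bounded linear functional of the pre-period residual. It is therefore enough that the PCR weights have small norm and fit well. Both properties follow from Weyl's inequality (Lemma~\ref{lem:pcr}).

Second, this bound depends on the donors' Kaplan--Meier errors only through their mean square. A second moment for each curve thus replaces simultaneous concentration of all curves, and that moment has a short direct proof (Lemma~\ref{lem:km}).

The outside results we use are the inequalities of Weyl, Doob and Markov, and the textbook variance formula for a counting-process martingale.

\subsection{Organization}

Section~\ref{sec:related} discusses earlier work. Section~\ref{sec:framework} gives the model, the estimator and the theorem, and Section~\ref{sec:conclusion} concludes. The whole proof is in Appendix~\ref{app}.

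\section{Related Works}\label{sec:related}

\textbf{Synthetic Control and PCR.}
The proof in \cite{HS} is the only earlier proof of the theorem that we know. It adapts the weight-recovery analysis of Agarwal, Shah and Shen \cite{SI,PCR}. More recent analyses of PCR in panels \cite{SNN,Shen} also bound the error of the weights. They assume independent sub-Gaussian noise entries, which excludes the correlated errors along a Kaplan--Meier curve. The idea of carrying pre-period fit over to the post-period goes back to Abadie, Diamond and Hainmueller \cite{ADH}. Our linear functional plays the role of the time-side, or dual, weights of \cite{SDID,SDSY,Shen}.

\textbf{Matrix Completion under Bounded Noise.}
The closest antecedent of Lemma~\ref{lem:pcr} is due to Shah, Song, Xu and Yang \cite{SSXY}. They show that a product of the form row $\times$ pseudoinverse $\times$ column is stable under arbitrary bounded noise, using Weyl's inequality and a perturbation theorem for pseudoinverses (see Wedin \cite{Wedin}). Lemma~\ref{lem:pcr} is an estimate of the same kind, and we do not claim its form as new. Our proof replaces the perturbation theorem by a one-line identity for the residual.

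\textbf{Survival Analysis.}
Exponential inequalities for the Kaplan--Meier estimator \cite{KM} were proved by F\"oldes and Rejt\H{o} \cite{FR}, whose bound is the one quoted in \cite{HS}, and by Bitouz\'e, Laurent and Massart \cite{BLM}. We use neither. Lemma~\ref{lem:km} follows the classical martingale approach \cite{Gill,FH}, and the recursion in its proof is a form of the Duhamel equation for product integrals \cite{GJ}.

\section{Causal Framework}\label{sec:framework}

The model and all assumptions in this section are those of \cite{HS}.

\subsection{Setup}

There are two periods $p\in\{0,1\}$, a set $\I$ of $N_0$ donors, and a treated unit $n$. The donors are under control in both periods, and unit $n$ only in period $0$. We call these $2N_0+1$ pairs $(p,m)$ the \emph{control cells}. Fix a horizon $\hor$ and a grid $\T\subset[0,\hor]$ of $T_0$ points. Under control, the event time of unit $m$ in period $p$ has hazard $h_{p,m}$, survival function $S_{p,m}(t)=\exp(-\int_0^t h_{p,m})$ and density $h_{p,m}S_{p,m}$ on $[0,\hor]$.

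We condition throughout on the latent factors and the treatment assignment. The causal assumptions of \cite{HS} (SUTVA and selection on latent factors) serve to ensure that event times in a control cell have survival function $S_{p,m}$. We record this together with the censoring conditions \cite[Assumption~2 and Appendix~E]{HS}.

\begin{assumption}[Sampling and Censoring]\label{as:data}
Each control cell $(p,m)$ supplies $K_{p,m}\ge K$ independent copies of $(\min\{\tau,C\},\one\{\tau\le C\})$. The event time $\tau$ has survival function $S_{p,m}$. The censoring time $C$ is independent of $\tau$, and $\Pr(C>\hor)\ge\delta$ for a constant $\delta>0$.
\end{assumption}

\subsection{Causal Estimand}

The target is $\theta_n(t)=S_{1,n}(t)$, the post-period curve that unit $n$ would have had under control. It is tied to the control cells by \cite[Assumptions~4, 6 and~8]{HS}:

\begin{assumption}[Factors and Spans]\label{as:factor}
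There are $u_p(t),v_m\in\R^r$ with $S_{p,m}(t)=\langle u_p(t),v_m\rangle$ for all $p,m,t$. Moreover, $v_n\in\operatorname{span}\{v_m:m\in\I\}$, and $u_1(t)\in\operatorname{span}\{u_0(s):s\in\T\}$ for every $t\in\T$.
\end{assumption}

\subsection{The SSC Estimator}

For a matrix $A$, let $\sigma_1(A)\ge\sigma_2(A)\ge\cdots$ be its singular values, padded with zeros. Write $A_k$ for its singular value decomposition truncated to $k$ terms, $A^+$ for its pseudoinverse, and $A_k^+=(A_k)^+$. The symbol $\|\cdot\|$ denotes the Euclidean or operator norm, and $\|\cdot\|_\infty$ the supremum norm on $[0,\hor]$.

Let $\widehat S_{p,m}$ be the Kaplan--Meier curve of a control cell, and put
\[
M=[S_{0,m}(s)]_{s\in\T,\,m\in\I},\qquad
\widehat M=[\widehat S_{0,m}(s)]_{s\in\T,\,m\in\I}.
\]
The estimator is
\begin{equation}\label{eq:ssc}
\widehat w=\widehat M_{r_0}^{+}\,[\widehat S_{0,n}(s)]_{s\in\T},
\qquad
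\widehat\theta_n(t)=\sum_{m\in\I}\widehat w_m\widehat S_{1,m}(t).
\end{equation}
As in the analysis of \cite[Lemma~7]{HS}, the number of retained components is $r_0=\operatorname{rank}M$.

\subsection{Finite Sample Consistency}

The last hypothesis is \cite[Assumption~7]{HS}.

\begin{assumption}[Spectrum]\label{as:spec}
For constants $\xi',\xi''>0$, we have $\sigma_1(M)/\sigma_{r_0}(M)\le\xi'$ and $\|M\|_F^2\ge\xi''N_0T_0$.
\end{assumption}

Put $\rho=\xi'/\xi''$. Since the entries of $M$ lie in $[0,1]$, we have $\xi''\le1\le\xi'$, so $\rho\ge1$.

\begin{theorem}[Consistency of SSC]\label{thm:main}
Let Assumptions~\ref{as:data}--\ref{as:spec} hold.

\smallskip\noindent
(a) For every $\alpha\in(0,1)$, if $K\ge900\rho^2/(\alpha\delta)$, then with probability at least $1-\alpha$,
\[
\sup_{t\in\T}\big|\widehat\theta_n(t)-\theta_n(t)\big|\le\frac{105\,\rho^2}{\sqrt{\alpha\delta K}}.
\]

\noindent
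(b) In particular, if $K>c\max\{T_0,N_0\}(\log N_0+\log\max\{T_0,N_0\})$ for a constant $c>0$, then as $\min\{T_0,N_0\}\to\infty$,
\[
\sup_{t\in\T}\big|\widehat\theta_n(t)-\theta_n(t)\big|
=O_p\Big(r_0^{3/4}T_0^{-1/4}+r_0^2\max\big\{N_0^{1/2}T_0^{-3/2},\,T_0^{-1/2},\,N_0^{-1/2}\big\}\Big).
\]
\end{theorem}

Part (b) is Theorem~2 of \cite{HS}. Both parts are proved in Appendix~\ref{app:main}.

\section{Conclusion}\label{sec:conclusion}

The consistency of SSC follows from one deterministic inequality and one second moment. The resulting rate $K^{-1/2}$ is that of a single Kaplan--Meier curve. It requires no growth of $K$ relative to $N_0$ or $T_0$, and no independence between cells.

Two limitations should be noted. The bound in part (a) is polynomial in $1/\alpha$, which is enough for an $O_p$ statement but is conservative at high confidence levels. Also, like the original theorem, ours assumes an exact factor model and a correctly chosen number of components.

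\begin{thebibliography}{99}\small

\bibitem{ADH} A.~Abadie, A.~Diamond and J.~Hainmueller. Synthetic control methods for comparative case studies: estimating the effect of California's tobacco control program. \emph{J. Amer. Statist. Assoc.} 105, 2010.

\bibitem{SNN} A.~Agarwal, M.~Dahleh, D.~Shah and D.~Shen. Synthetic nearest neighbors: extending synthetic controls for matrix completion with missing not at random data. arXiv:2609.13586, 2026.

\bibitem{SI} A.~Agarwal, D.~Shah and D.~Shen. Synthetic interventions. arXiv:2006.07691, 2020.

\bibitem{PCR} A.~Agarwal, D.~Shah and D.~Shen. On model identification and out-of-sample prediction of principal component regression: applications to synthetic controls. arXiv:2010.14449, 2020.

\bibitem{SDID} D.~Arkhangelsky, S.~Athey, D.~A.~Hirshberg, G.~W.~Imbens and S.~Wager. Synthetic difference-in-differences. \emph{Amer. Econ. Rev.} 111, 2021.

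\bibitem{BLM} D.~Bitouz\'e, B.~Laurent and P.~Massart. A Dvoretzky--Kiefer--Wolfowitz type inequality for the Kaplan--Meier estimator. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 35, 1999.

\bibitem{FH} T.~R.~Fleming and D.~P.~Harrington. \emph{Counting Processes and Survival Analysis}. Wiley, 1991.

\bibitem{FR} A.~F\"oldes and L.~Rejt\H{o}. Strong uniform consistency for nonparametric survival curve estimators from randomly censored data. \emph{Ann. Statist.} 9, 1981.

\bibitem{Gill} R.~D.~Gill. \emph{Censoring and Stochastic Integrals}. Mathematical Centre Tracts 124, 1980.

\bibitem{GJ} R.~D.~Gill and S.~Johansen. A survey of product-integration with a view toward application in survival analysis. \emph{Ann. Statist.} 18, 1990.

\bibitem{HS} J.~X.~Han and D.~Shah. Synthetic survival control: extending synthetic controls for ``when-if'' decision. arXiv:2511.14133, 2025.

\bibitem{KM} E.~L.~Kaplan and P.~Meier. Nonparametric estimation from incomplete observations. \emph{J. Amer. Statist. Assoc.} 53, 1958.

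\bibitem{SSXY} D.~Shah, D.~Song, Z.~Xu and Y.~Yang. Sample efficient reinforcement learning via low-rank matrix estimation. arXiv:2006.06135, 2020.

\bibitem{Shen} D.~Shen. From control to treatment: causal forecasting beyond the observed panel. arXiv:2606.18512, 2026.

\bibitem{SDSY} D.~Shen, P.~Ding, J.~Sekhon and B.~Yu. Same root different leaves: time series and cross-sectional methods in panel data. \emph{Econometrica} 91, 2023.

\bibitem{Wedin} P.-\AA.~Wedin. Perturbation theory for pseudo-inverses. \emph{BIT} 13, 1973.

\end{thebibliography}

\appendix

\section{Finite Sample Analysis of SSC}\label{app}

We prove the two lemmas and then combine them.

\subsection{Mean Square Error of the Kaplan--Meier Estimator}

Fix a control cell with $k$ observations, drop its indices, and write $f=hS$ for the density. Let $Y(t)=\#\{i:\min\{\tau_i,C_i\}\ge t\}$ be the number at risk. The observed event times $t_1<t_2<\cdots$ in $[0,\hor]$ almost surely have no ties, so
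\[
\widehat S(t)=\prod_{t_j\le t}\Big(1-\frac1{Y(t_j)}\Big).
\]
We use the basic martingale fact for independently censored data \cite[Chapters~1--2]{FH}. If $H$ is bounded, left-continuous and adapted to the observed history, then
\begin{equation}\label{eq:mart}
L(t)=\sum_{t_j\le t}H(t_j)-\int_0^t HYh\,ds
\quad\text{is a martingale, and}\quad
\E L(t)^2=\E\int_0^tH^2Yh\,ds.
\end{equation}

\begin{lemma}[Kaplan--Meier Second Moment]\label{lem:km}
Under Assumption~\ref{as:data}, $\E\|\widehat S-S\|_\infty^2\le72/(\delta k)$.
\end{lemma}

\begin{proof}
\textbf{Decomposition.} Define
\[
W(t)=\sum_{t_j\le t}\frac{S(t_j)}{Y(t_j)}-\big(1-S(t)\big),
\qquad Q=\widehat S-S+W.
\]
The terms $S(t)$ cancel in $Q$, so $Q$ is a step function with $Q(0)=0$. Its jump at $t_j$ is $(S(t_j)-\widehat S(t_j-))/Y(t_j)$. Since $S$ is continuous and $S-\widehat S=W-Q$, this says
\[
Q(t_j)=\Big(1-\frac1{Y(t_j)}\Big)Q(t_j-)+\frac1{Y(t_j)}\,W(t_j-).
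\]
The right side is a convex combination, so $\|Q\|_\infty\le\|W\|_\infty$ by induction on $j$. Hence $\|\widehat S-S\|_\infty\le2\|W\|_\infty$.

In \eqref{eq:mart}, take $H=S/Y$ where $Y>0$ and $H=0$ elsewhere. Since $1-S(t)=\int_0^tf\,ds$,
\[
W=L-B,\qquad B(t)=\int_0^t f\,\one\{Y=0\}\,ds.
\]

\textbf{Bounding the two terms.} The variable $Y(s)$ is binomial with $k$ trials and success probability $q\ge\delta S(s)$. If $S(s)>0$, then
\[
\E H(s)\le 2S(s)\,\E\frac1{Y(s)+1}
=2S(s)\,\frac{1-(1-q)^{k+1}}{(k+1)q}\le\frac2{\delta k},
\]
and otherwise $H(s)=0$. As $H^2Yh=Hf$, Doob's $L^2$ inequality gives
\[
\E\|L\|_\infty^2\le4\,\E L(\hor)^2=4\int_0^{\hor}f\,\E H\,ds\le\frac8{\delta k}.
\]
The process $B$ is nondecreasing with values in $[0,1]$, and $\Pr(Y(s)=0)\le e^{-\delta kS(s)}$. Substituting $z=S(s)$,
\[
\E\|B\|_\infty^2\le\E B(\hor)\le\int_0^1e^{-\delta kz}\,dz\le\frac1{\delta k}.
\]
The lemma follows from $\|\widehat S-S\|_\infty^2\le8\|L\|_\infty^2+8\|B\|_\infty^2$.
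\end{proof}

\subsection{Stability of the PCR Prediction}

\begin{lemma}[Prediction from the Residual]\label{lem:pcr}
Let $A$ have rank $r_0$ and $\sigma_{r_0}(A)\ge1/\rho$, where $\rho\ge1$. Let $x$ lie in its row space and $y$ in its column space. Suppose that $\|x\|,\|y\|,\|\widehat y\|\le1$ and
\[
\max\big\{\|\widehat A-A\|,\ \|\widehat x-x\|,\ \|\widehat y-y\|\big\}\le\eta\le\frac1{2\rho}.
\]
Then $\big|\widehat x^\top\widehat A_{r_0}^+\widehat y-x^\top A^+y\big|\le7\rho^2\eta$.
\end{lemma}

\begin{proof}
Put $b=\widehat A_{r_0}^+\widehat y$. Then $\widehat Ab=P\widehat y$, where $P$ is the orthogonal projector onto the column space of $\widehat A_{r_0}$. Weyl's inequality, $|\sigma_i(\widehat A)-\sigma_i(A)|\le\|\widehat A-A\|$, gives $\sigma_{r_0}(\widehat A)\ge1/(2\rho)$ and $\|(I-P)\widehat A\|=\sigma_{r_0+1}(\widehat A)\le\eta$. Therefore
\[
\|b\|\le2\rho,\qquad\|(I-P)A\|\le2\eta.
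\]
Since $y=AA^+y$ and $\|A^+\|\le\rho$, the residual
\[
Ab-y=(A-\widehat A)b+P(\widehat y-y)-(I-P)AA^+y
\]
has norm at most $2\rho\eta+\eta+2\rho\eta\le5\rho\eta$. Since $x^\top=x^\top A^+A$,
\[
\big|\widehat x^\top b-x^\top A^+y\big|
=\big|(\widehat x-x)^\top b+x^\top A^+(Ab-y)\big|
\le2\rho\eta+5\rho^2\eta\le7\rho^2\eta.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

\paragraph{Normalization.} For $t\in\T$, put
\[
A=\frac{M}{\sqrt{N_0T_0}},\qquad
x_t=\frac{[S_{1,m}(t)]_{m\in\I}}{\sqrt{N_0}},\qquad
y=\frac{[S_{0,n}(s)]_{s\in\T}}{\sqrt{T_0}},
\]
and define $\widehat A,\widehat x_t,\widehat y$ in the same way from the Kaplan--Meier curves. All these vectors have norm at most $1$. The scale factors cancel in \eqref{eq:ssc}, so $\widehat\theta_n(t)=\widehat x_t^\top\widehat A_{r_0}^+\widehat y$.

By Assumption~\ref{as:factor} we can write $v_n=N_0^{-1/2}\sum_{m\in\I}w_mv_m$, which gives $y=Aw$ and $\theta_n(t)=x_t^\top w$. The span condition on $u_1(t)$ puts $x_t$ in the row space of $A$. Hence
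\[
\theta_n(t)=x_t^\top A^+Aw=x_t^\top A^+y.
\]

\paragraph{Bounding the spectrum.} Test $A$ against the two constant unit vectors. Since $0\le M_{sm}\le1$, Assumption~\ref{as:spec} gives
\[
\sigma_1(A)\ge\frac1{N_0T_0}\sum_{s,m}M_{sm}\ge\frac1{N_0T_0}\sum_{s,m}M_{sm}^2\ge\xi'',
\qquad\text{so}\qquad
\sigma_{r_0}(A)\ge\frac{\xi''}{\xi'}=\frac1\rho.
\]

\paragraph{Bounding the noise.} Let $\varepsilon_{p,m}=\|\widehat S_{p,m}-S_{p,m}\|_\infty$, and define $\eta\ge0$ by
\[
\eta^2=\frac1{N_0}\sum_{m\in\I}\varepsilon_{0,m}^2+\frac1{N_0}\sum_{m\in\I}\varepsilon_{1,m}^2+\varepsilon_{0,n}^2.
\]
The three terms bound $\|\widehat A-A\|_F^2$, $\sup_{t\in\T}\|\widehat x_t-x_t\|^2$ and $\|\widehat y-y\|^2$, respectively. Lemma~\ref{lem:km} gives $\E\eta^2\le216/(\delta K)$. By Markov's inequality, $\eta\le15/\sqrt{\alpha\delta K}$ with probability at least $1-\alpha$.

\paragraph{Collecting terms.} On this event, $K\ge900\rho^2/(\alpha\delta)$ implies $\eta\le1/(2\rho)$. Lemma~\ref{lem:pcr} then applies to every $t\in\T$ and gives
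\[
\sup_{t\in\T}\big|\widehat\theta_n(t)-\theta_n(t)\big|\le7\rho^2\eta\le\frac{105\,\rho^2}{\sqrt{\alpha\delta K}}.
\]
This proves (a).

Under the hypothesis of (b), $K\ge cT_0$ once $T_0\ge3$, so $K\to\infty$. For each fixed $\alpha$, part (a) therefore applies eventually, and the error is $O_p(K^{-1/2})$, hence $O_p(T_0^{-1/2})$. The rate displayed in (b) is at least $T_0^{-1/2}$ because $r_0\ge1$. This proves (b). \qed

\end{document}
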